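# Optimal data segmentation permitting multiscale change points, heavy tails and dependence of unknown memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multiple change point estimation under serial dependence usually describe the errors by one number, such as the long-run variance or a uniform bound on standardised partial sums. Under long memory this loses a power of the sample size, and it excludes random drift. We determine the detection boundary and the localisation rate for each Gaussian error process in a class ranging from white noise to the random walk. Both are given by one functional, which weighs the information in a range of scales against the cost of searching that range. A two-stage procedure attains both rates in $O(n\log n)$ operations without knowing the spectral density. It allows multiscale change points, and for bounded jumps it keeps these rates when a dependent component without finite moments is added to the errors. For a spectral density of order $\omega^{-\beta}$, $0<\beta<1$, and jumps of order one, the spacing required by Cho and Kirch (2022) falls from $n^\beta$ to the optimal order $\log^{1/(1-\beta)}n$.

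## 1 Introduction

Data segmentation asks for the number and the locations of the jumps in a noisy piecewise constant signal. The problem is multiscale when large, frequent jumps occur together with small, isolated ones.

Cho and Kirch (2022) treat this problem under heavy tails and dependence, by pruning the output of moving sum (MOSUM) procedures. Let $d_j$ be the size of the $j$th jump and $\delta_j$ its distance to the nearest other one. Their main result (Theorem 4.3 of the arXiv version) requires $\min_j d_j^2\delta_j/\omega_n^2\to\infty$, where $\omega_n$ bounds all standardised partial sums of the errors. They show optimality for i.i.d. sub-Gaussian errors and point out that benchmarks for other errors are missing.

A single constant $\omega_n$ charges every change point for the noisiest scale. Under long memory with exponent $\beta$, the sum over the whole sample forces $\omega_n^2\gtrsim n^\beta$. Moreover, the information about a jump need not sit at the scale $\delta_j$. It sits at the finest scale for random walk errors, and it is spread evenly over the scales for $1/f$ noise. The procedure of this paper therefore estimates a noise level at each scale and adds up evidence across scales.

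### 1.1 Main contributions

(a) **One functional for detection and localisation.** A change point is detected when a functional $\Psi$ exceeds a constant at its spacing. It is located up to the largest scale at which $\Psi$ falls below a constant (Theorems 3.2 and 4.2).

(b) **Minimax optimality for each spectral density.** Both statements have converses for every Gaussian process in the class, even when its law is known (Propositions 2.1 and 2.2).

(c) **Unknown memory.** For signals with a given jump size and minimal spacing, ignorance of the spectral density costs only constants. For arbitrary multiscale signals it costs at most a logarithmic factor in the spacing.

(d) **Heavy tails.** The errors may contain any function of a geometrically ergodic Markov chain. With known memory exponent, heavy-tailed transformations of long memory Gaussian processes are also covered.

(e) **Computational complexity.** The worst-case cost is $O(n\log n)$.

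Section 2 gives the assumptions, the lower bounds and a comparison with earlier work. Section 3 introduces and analyses the procedure. Section 4 estimates the noise levels and states the main theorem. Section 5 concludes, and Section 6 contains the proofs.

### Notations

Intervals $(a,b]$ consist of integers. The letters $G,L,r$ denote *scales*, that is, elements of $\{1,2,4,\dots\}$. A *contrast* is a vector $w\in\mathbb R^n$ with $\sum_tw_t=0$. We write $\hat w(\omega)=\sum_tw_te^{it\omega}$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Multiscale change point analysis under persistent errors

### 2.1 Multiscale change point detection problem

We observe
$$X_t=f_t+\varepsilon_t=f_0+\sum_{j=1}^{q_n}d_j\mathbb 1\{t>\theta_j\}+\varepsilon_t,\qquad t=1,\dots,n,$$
where $0=\theta_0<\theta_1<\dots<\theta_{q_n+1}=n$, $d_j\neq0$, and $f_0\in\mathbb R$ is unknown. Put $\delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j)$. An interval *straddles* $\theta_j$ if it contains both $\theta_j$ and $\theta_j+1$. The signal and the law of the errors may depend on $n$.

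### 2.2 Main assumptions

**Assumption 2.1 (Error distribution).** We have $\varepsilon_t=Z_t+\eta_t$, where $Z$ and $\eta$ are independent and the following hold for some $K\ge1$.

(a) $Z$ is centred Gaussian, and for every contrast $w$ the variance of $\langle w,Z\rangle$ is
$$V(w)=\frac1\pi\int_0^\pi|\hat w(\omega)|^2g(\omega)\,d\omega .$$
The function $g\ge0$ satisfies
$$g(\omega')\le Kg(\omega)\quad\text{and}\quad\omega^2g(\omega)\le K\omega'^2g(\omega')\qquad(0<\omega\le\omega'\le\pi).\tag{1}$$

(b) $\eta$ is strictly stationary, and $\mathsf P(|\eta_1|>\sigma)\le1/16$ for some $\sigma\ge0$. If a bounded measurable function $\Phi$ changes by at most $c_t$ when its $t$th argument is changed, then
$$\mathsf E\exp\{\Phi(\eta)-\mathsf E\Phi(\eta)\}\le\exp\Big(K\sum_tc_t^2\Big).\tag{2}$$

Either component may vanish, but $g(\pi)+\sigma^2>0$.

**Remark 2.1.** Condition (1) holds for every spectral density bounded away from zero and infinity, with no mixing condition. It holds for $g(\omega)\asymp\omega^{-\beta}$ with $0\le\beta\le2$, and for AR(1) processes uniformly over coefficients in $[0,1)$. It is preserved under sums.

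Condition (2) is McDiarmid's inequality for i.i.d. variables. Dedecker and Gouëzel (2015) prove the equivalent sub-Gaussian tail bound for every stationary, irreducible, aperiodic, geometrically ergodic Markov chain. Hence (2) holds for functions of such chains, including geometrically ergodic ARMA and GARCH processes with heavy tails.

**Definition 2.1.** Put $g_G=g(\pi/G)$. The *noise level* at scale $G$ is $v_G=(g_G+\sigma^2)/G$. The *cap* is $\kappa_G=G$, except in the Gaussian case ($\eta=0$, $\sigma=0$), where we take $\kappa_G=\infty$. For a jump $d$ and $x\ge1$, define
$$\iota_G(d)=\min\Big(\frac{d^2}{v_G},\kappa_G\Big),\qquad\mathcal I_d(r,L)=\sum_{r\le G\le L}\iota_G(d),\qquad\Psi_d(L,x)=\max_{r\le L}\frac{\mathcal I_d(r,L)}{x+\log(L/r)}.$$

The numerator of $\Psi$ is the information in the scales from $r$ to $L$. The denominator is the cost of examining $L/r$ positions with error probability $e^{-x}$. Since $Gv_G\ge v_1/K$, the cap affects only constants when $d^2\lesssim v_1$. Condition (1) also gives
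$$v_G\le2Kv_{2G},\qquad\kappa_{2G}\le2\kappa_G,\qquad\text{and hence}\qquad\iota_{2G}(d)\le2K\iota_G(d).\tag{3}$$

### 2.3 Minimax optimality

The next two propositions concern the Gaussian case. They hold for each $g$ satisfying (1), and the statistician may know $g$ and $d$. Put $c_0=1/(3000K)$.

**Proposition 2.1 (Detection).** Let $L\le n/8$ and $\Psi_d(L,\log(en/L))\le c_0$. Consider testing $q_n=0$ against $q_n=2$, $d_1=-d_2=d$, $\min(\delta_1,\delta_2)\ge L$. For every test, the two worst-case error probabilities sum to at least $1/2$.

**Proposition 2.2 (Localisation).** Let $x\ge1$ and $\Psi_d(L,x)\le c_0$. Fix any $q$ disjoint intervals of length $8L$ in $(0,n]$. Over the signals with $q$ change points, one in each interval, whose jumps have modulus $|d|$ and prescribed signs,
$$\inf_{\hat\theta}\sup_f\mathsf P\Big(\max_j|\hat\theta_j-\theta_j|>L\Big)\ge1-\exp(-qe^{-x/2}/64).$$
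For $x=\log(eq)$, the right-hand side is at least $1-\exp(-\sqrt q/106)$.

An i.i.d. $N(0,\sigma^2/4)$ sequence satisfies Assumption 2.1(b). So for each $g$ and $d^2\lesssim v_1$, both bounds also hold, with a smaller $c_0$, in the worst case over $\eta$.

Table 1 evaluates $\Psi$ in examples. The power law entries follow by summing geometric series.

**Table 1.** Optimal rates for Gaussian errors, jumps of modulus $d$ and minimal spacing $\delta$. Here $R\ge1$, and localisation is up to an additive constant.

| Errors | $g(\omega)$ | Detection boundary | Localisation error |
|---|---|---|---|
| Short or long memory | $\omega^{-\beta}$, $0\le\beta<1$ | $d^2\delta^{1-\beta}\asymp\log(en/\delta)$ | $\{\log(eq_n)/d^2\}^{1/(1-\beta)}$ |
| $1/f$ noise | $\omega^{-1}$ | $d^2\log\delta\asymp\log n$ | $(eq_n)^{\Theta(1/d^2)}$ |
| Nonstationary | $\omega^{-\beta}$, $1<\beta\le2$ | $d^2\asymp\log n$ | $O(1)$ |
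| White noise plus drift | $1+(R\omega)^{-2}$ | $d^2(\delta\wedge R)\asymp\log\frac{en}{\delta\wedge R}$ | $\log(eq_n)/d^2$ |

For AR(1) errors with unit innovation variance and coefficient $1-1/R$, we have $\iota_G(d)\asymp d^2(1/G+G/R^2)$, so
$$\Psi_d(L,x)\asymp\frac{d^2}{x+\log L}+\frac{d^2L}{R^2x}.$$
The detection boundary is $d^2\asymp\min\{\log n,\,R^2\delta^{-1}\log(en/\delta)\}$. An analysis based on the long-run variance $R^2$ sees only the second term.

### 2.4 Comparison with the existing literature

For independent sub-Gaussian errors, Verzelen et al. (2023) obtain the optimal rates in the first row of Table 1 with $\beta=0$. Jang and Walther (2024) find sharp Gaussian detection constants. Liu and Li (2024) handle heavy tails by quantile methods. For short memory Gaussian errors, Enikeeva et al. (2020) find the sharp boundary for detecting one bump. Dette et al. (2020), McGonigle and Cho (2023) and Cai and Zhou (2026) study segmentation under weak dependence.

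Under long memory, Horváth and Kokoszka (1997) and Betken (2017) estimate one change point. Lavielle and Moulines (2000) treat a fixed number, and Wang (1999) uses wavelets in a fractional Gaussian noise model. Romano et al. (2022) consider a parametric model with a random walk and AR(1) noise. To our knowledge, matching bounds for a growing number of multiscale change points were not available under long memory, even with a known exponent. The same applies to $1/f$ noise and to near unit roots.

Several ingredients are borrowed:

- Tracking a singularity across scales goes back to Mallat and Hwang (1992). Arias-Castro et al. (2008) study detection along an unknown path in a tree.
- Level-wise noise estimation is due to Johnstone and Silverman (1997). McGonigle and Cho (2023) use scale-dependent variances for segmentation.
- Brown et al. (2008) take robust block summaries before a multiscale analysis.
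- Scale-dependent thresholds follow Dümbgen and Spokoiny (2001), and bottom-up pruning follows Messer et al. (2014).
- Lemma 6.1 uses the classical interpolation argument for concave weights (Peetre, 1968).

## 3 Pruning and localisation via path scores

### 3.1 Methodology

A *block* of scale $G$ is an interval $((i-1)G,iG]\subset(0,n]$. It is a *node* if its left and right neighbours of the same length, $I^-$ and $I^+$, are also blocks. Write $\bar I=I^-\cup I\cup I^+$. Both halves of a node of length at least two are nodes. A *path from $I$* is a nonempty sequence of nodes that starts at $I$ and in which each later node is a half of its predecessor.

For $y\in\mathbb R^G$ with order statistics $y_{(i)}$, let
$$M(y)=2\int_{1/4}^{3/4}y_{(\lceil uG\rceil)}\,du$$
be the interquartile mean. For a node $I$, put $D(I)=M(X_{I^+})-M(X_{I^-})$.

The procedure takes estimates $\hat v_G\in(0,\infty]$, the caps $\kappa_G$ and a penalty $\lambda$. The *path score* of a node is
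$$W(I)=\max_{\mathcal P\text{ from }I}\ \sum_{J\in\mathcal P}\{s(J)-\lambda\},\qquad s(J)=\min\{D(J)^2/\hat v_{|J|},\,\kappa_{|J|}\}.$$

**Stage 1: Candidate generation and pruning.** Call $I$ a candidate if $W(I)>\lambda\log(en/|I|)$. Visit the candidates in order of increasing length. Accept $I$ if $\bar I$ is disjoint from $\bar J$ for every $J$ accepted earlier. Let $\hat q_n$ be the number of accepted nodes.

**Stage 2: Descent.** Start from each accepted node. Replace the current node $I$ by the node of length $|I|/2$ inside $\bar I$ with the largest path score; there are at most six. Repeat until a single time point remains, and output it.

Ties are broken to the left. Merge sort gives all block statistics in $O(n\log n)$ operations. If $I_1,I_2$ are the halves of $I$, then $W(I)=s(I)-\lambda+\max\{0,W(I_1),W(I_2)\}$, so all scores take $O(n)$ further operations. Pruning and descent take $O(n\log n)$.

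### 3.2 Consistency of the procedure

Put $N(I)=M(\varepsilon_{I^+})-M(\varepsilon_{I^-})$ and $Y(I)=\min\{N(I)^2/v_{|I|},\kappa_{|I|}\}$. The analysis uses only the translation equivariance of $M$ and the following condition.

**Assumption 3.1 (Path condition).** The numbers $v_G,\kappa_G$ satisfy (3). For some $A\ge1$ and every path $\mathcal P$,
$$\mathsf E\exp\Big\{A^{-1}\sum_{I\in\mathcal P}Y(I)\Big\}\le e^{|\mathcal P|}.\tag{4}$$

**Proposition 3.1.** Assumption 3.1 holds in each case below. The constant $A$ depends only on $K$, and in (c) also on $\beta$.

(a) **Persistent and heavy-tailed components.** Assumption 2.1 holds, with $v_G,\kappa_G$ from Definition 2.1. Here (4) also holds for every set of nodes of equal length.

(b) **Sub-Gaussian contrasts.** $\mathsf Ee^{\langle w,\varepsilon\rangle}\le e^{V(w)}$ for all contrasts, where $g>0$ satisfies (1). We replace $M$ by the mean and take $v_G=g_G/G$ and $\kappa_G=\infty$.

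(c) **Heavy-tailed long memory.** $\varepsilon_t=\psi(Z_t)$, where $Z$ is stationary standard Gaussian with $|\mathsf EZ_0Z_h|\le K(1+|h|)^{\beta-1}$ and $0<\beta<1$. The function $\psi$ is nondecreasing on $\mathbb R$ and $K$-Lipschitz on $[-4,4]$. We take $v_G=G^{\beta-1}$ and $\kappa_G=G^{1-\beta}$.

In each case, $\Psi$ is formed from the stated $v_G$ and $\kappa_G$. For $\Delta>0$, let $\mathcal V(\Delta)$ be the event that

- $\hat v_G\ge v_G/A$ for all $G$, and
- $\hat v_G\le Av_G$ for all $G\le\Delta/256$ with $\kappa_G>A$.

If the noise levels are known and $\hat v_G=v_G$, then $\mathcal V(n)$ is the sure event.

**Theorem 3.2.** Let Assumption 3.1 hold, $\alpha\in(0,1)$ and $\lambda\ge A^2\{3+\log(2/\alpha)\}$. There are a constant $C=C(K,A)$ and an event $\mathcal U$ with $\mathsf P(\mathcal U)\ge1-\alpha$ such that the following hold for $\mathcal M=\mathcal U\cap\mathcal V(\Delta)$.

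(a) On $\mathcal M$, the interval $\bar I$ straddles a change point for every accepted node $I$. In particular, $\hat q_n\le q_n$.

(b) Suppose that, for some scale $L_j$,
$$256\le L_j\le\min(\delta_j,\Delta)\qquad\text{and}\qquad\Psi_{d_j}(L_j,\log(en/L_j))\ge C\lambda.\tag{5}$$
On $\mathcal M$, there is exactly one accepted node $I$ for which $\bar I$ straddles $\theta_j$. It has $|I|\le L_j/256$, and $\bar I$ straddles no other change point.

(c) Under (5), let $\hat\theta_j$ be the output of the descent from that node. Put
$$\rho_j(x)=\max\big(\{1\}\cup\{L\le L_j:\Psi_{d_j}(L,x)<C\lambda\}\big).\tag{6}$$
Then $\mathsf P(\mathcal M\cap\{|\hat\theta_j-\theta_j|>8\rho_j(x)\})\le e^{-x}$ for every $x\ge1$.

Parts (b) and (c) do not require the other change points to be detectable.

## 4 Unknown dependence

### 4.1 Estimation of the noise levels

We return to Assumption 2.1 and treat $g$ as unknown. The bound $\sigma$ is an input, as the long-run variance is in the MOSUM theory of Cho and Kirch.

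For each $G$, consider the *windows* $(4(k-1)G,4kG]\subset(0,n]$, and let $I_k$ be the second quarter of the $k$th window. A *run* consists of $m_G=\lceil\log(en/G)\rceil$ consecutive windows. Define
$$\hat v_G=\frac{\sigma^2}G+\min_{\text{runs}}\ \operatorname{median}\{D(I_k)^2:k\text{ in the run}\}.\tag{7}$$
The median is the $\lceil m_G/2\rceil$th smallest value, and $\hat v_G=\infty$ if there is no run. These estimates cost $O(n\log n)$ operations in total.

The estimate is accurate as soon as one run is mostly free of change points. Let $q(J)$ be the number of change points straddled by an interval $J\subset(0,n]$, and put
$$\Delta_n=\max_J\frac{|J|}{q(J)+\log(en/|J|)}.$$
Taking $J$ to be the whole sample, or part of one segment, gives
$$\Delta_n\ge\frac n{q_n+1}\ge\min_j\delta_j\qquad\text{and}\qquad\Delta_n\ge\max_j\frac{\delta_j}{\log(en/\delta_j)}.\tag{8}$$

**Proposition 4.1.** Under Assumption 2.1, the estimates (7) satisfy $\mathsf P\{\mathcal V(\Delta_n)\}\ge1-\alpha$ whenever $A$ exceeds a constant depending only on $K$ and $\alpha$.

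### 4.2 The combined procedure

**Theorem 4.2 (Main theorem).** Let Assumption 2.1 hold and $\alpha\in(0,1)$. There are constants $\lambda_0$ and $C$, depending only on $K$ and $\alpha$, with the following property. Run the procedure with (7) and $\lambda\ge\lambda_0$. If every change point satisfies (5) with $\Delta=\Delta_n$, then the ordered outputs satisfy
$$\mathsf P\Big\{\hat q_n=q_n;\ \ |\hat\theta_j-\theta_j|\le8\rho_j\big(\log(eq_n/\alpha)\big)\ \text{for all }j\Big\}\ge1-3\alpha,$$
with $\rho_j$ as in (6). If the true $v_G$ are used instead of (7), the same holds with $\Delta=n$.

By (8), the restriction $L_j\le\Delta_n$ is harmless for signals with a given jump size and minimal spacing. Theorem 4.2 and Propositions 2.1–2.2 then differ only in constants. For general multiscale signals, the restriction affects only spacings above the average segment length, and shortens them by at most the factor $\log(en/\delta_j)$.

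**Corollary 4.3.** Let Assumption 2.1 hold with $K$ fixed, and let $\min_j\delta_j\ge256$. Choose $\lambda\to\infty$ and $\nu_n/\lambda\to\infty$, both arbitrarily slowly. Put $\delta_j^*=\min(\delta_j,\Delta_n)$, or $\delta_j^*=\delta_j$ if the noise levels are known. In each case below, with probability tending to one, $\hat q_n=q_n$ and the stated bound holds for all $j$.

(a) **Long memory and heavy tails.** Let $g(\omega)+\sigma^2\asymp\omega^{-\beta}$ with $0\le\beta<1$, and $\max_j|d_j|=O(1)$. If $d_j^2(\delta_j^*)^{1-\beta}\ge\nu_n\log(en/\delta_j^*)$ for all $j$, then
$$d_j^2|\hat\theta_j-\theta_j|^{1-\beta}\le\nu_n\log(eq_n).$$
This also holds for the errors of Proposition 3.1(c), using the $v_G,\kappa_G$ given there.

(b) **Gaussian $1/f$ noise.** Let $g(\omega)\asymp\omega^{-1}$. If $d_j^2\log\delta_j^*\ge\nu_n\log n$ for all $j$, then $|\hat\theta_j-\theta_j|\le8(eq_n)^{\nu_n/d_j^2}$.

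(c) **Gaussian nonstationary errors.** Let $g(\omega)\asymp\omega^{-\beta}$ with $1<\beta\le2$. If $d_j^2\ge\nu_n\log n$ for all $j$, then $|\hat\theta_j-\theta_j|\le8$.

Part (b) shows the gain from adding across scales. For $\delta_j\asymp\sqrt n$, jumps of slowly diverging size are detected. Keeping only one term of $\mathcal I_d$ would require $d_j^2\gtrsim\log n$.

## 5 Conclusions and outlook

The functional $\Psi$ governs both detection and localisation throughout the class (1), and one procedure attains the resulting rates. Some questions remain open.

- The constants are not sharp, and the practical choice of $\lambda$ has not been studied.
- We do not know whether the restriction by $\Delta_n$ is necessary.
- With a heavy-tailed component, optimality is proved only for $d^2\lesssim v_1$, and in the worst case over that component.
- Assumption 3.1 is not implied by the partial sum conditions of Cho and Kirch. In particular, we make no claim for general polynomially mixing errors, or for long memory linear processes with heavy-tailed innovations.

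## 6 Main proofs

### 6.1 Proof of Theorem 3.2

For a node $I$, put
$$U(I)=\max_{\mathcal P\text{ from }I}\sum_{J\in\mathcal P}\{Y(J)/A-3\}.$$
At most $2^{h-1}$ paths from $I$ have $h$ nodes. By (4) and Markov's inequality,
$$\mathsf P\{U(I)>u\}\le\sum_{h\ge1}2^{h-1}e^{-2h-u}\le e^{-u}.\tag{9}$$
Let $\mathcal U$ be the event that $A^2U(I)\le\lambda\log(en/|I|)$ for all nodes. Since $\lambda A^{-2}\log(en/G)\ge\log(2/\alpha)+2\log(n/G)$,
$$\mathsf P(\mathcal U^c)\le\sum_{G\le n}\frac nG\cdot\frac\alpha2\cdot\frac{G^2}{n^2}\le\alpha.$$

**Bounds on the path scores.** Work on $\mathcal V(\Delta)$. Call $I$ *null* if $f$ is constant on $\bar I$. Every node $J$ on a path from a null node is null, so $D(J)=N(J)$ and $s(J)\le AY(J)$. As $\lambda\ge3A^2$,
$$W(I)\le A^2U(I)\qquad\text{for null }I.\tag{10}$$

Fix $j$ satisfying (5), and drop $d_j$ from the notation. For $G\le L_j/256$, let $I_G^*$ be the node of length $G$ containing $\theta_j$. Its two neighbours lie in the segments on either side of $\theta_j$, so $D(I_G^*)=d_j+N(I_G^*)$. From $d_j^2\le2D^2+2N^2$ we obtain
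$$\iota_G\le2\min\{D(I_G^*)^2/v_G,\kappa_G\}+2Y(I_G^*).$$
If $\kappa_G>A$, then $\hat v_G\le Av_G$, and therefore
$$s(I_G^*)\ge\iota_G/(2A)-Y(I_G^*)-1.$$
If $\kappa_G\le A$, the same inequality holds because its right-hand side is negative.

Sum along the path $I_L^*,\dots,I_r^*$, which has $h(r,L)=1+\log_2(L/r)$ nodes. On this path $\sum Y\le A\{U(I_L^*)+3h(r,L)\}$. Since $3A+1+\lambda\le3\lambda$,
$$W(I_L^*)\ge\frac{\mathcal I(r,L)}{2A}-AU(I_L^*)-3\lambda h(r,L)\qquad(r\le L\le L_j/256).\tag{11}$$
We also use the elementary bound
$$x+\log(L/r)\ge\{x+h(r,L)\}/2\qquad(x\ge1).\tag{12}$$

**Part (a).** By (10), no null node is a candidate on $\mathcal M$. The accepted intervals $\bar I$ are disjoint, so $\hat q_n\le q_n$.

**Part (b).** Put $L=L_j/256$, $x=\log(en/L_j)$ and $y=\log(en/L)\le7x$. By (3), $\sum_{L<G\le L_j}\iota_G\le8(2K)^8\iota_L$. Replacing the maximising $r$ by $\min(r,L)$ gives
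$$\Psi(L_j,x)\le9(2K)^8\Psi(L,x)\le63(2K)^8\Psi(L,y).$$
Take $C=756(2K)^8A$. By (5) and (12), some $r\le L$ satisfies $\mathcal I(r,L)\ge6A\lambda\{y+h(r,L)\}$. On $\mathcal M$, (11) then yields $W(I_L^*)\ge2\lambda y$, so $I_L^*$ is a candidate.

This candidate is either accepted or blocked by an accepted node of no greater length. In both cases there is an accepted $I$ with $|I|\le L$ such that $\bar I$ lies within distance $6L<\delta_j$ of $\theta_j$. By (a), $\bar I$ straddles a change point, which can only be $\theta_j$. Uniqueness follows from disjointness.

**Part (c).** Fix $x\ge1$ and write $\rho=\rho_j(x)$. For every $L\in[2\rho,L_j]$, (6) and (12) give an $r\le L$ with
$$\mathcal I(r,L)\ge(C\lambda/2)\{x+h(r,L)\}.\tag{13}$$
If $r>2\rho$, apply the same statement with $r/2$ in place of $L$ and add the two inequalities. Both $\mathcal I$ and $h$ are additive over adjacent ranges of scales. Repeating this, we find a deterministic $r_L\le2\rho$ that satisfies (13). Put $u_L=x+h(r_L,L)\ge x+h(2\rho,L)$.

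For $2\rho\le L\le L_j/512$, consider $I_L^*$ and the eight nodes of length $L$ that lie two to five positions away from it. These eight nodes are null. Let $\mathcal E$ be the event that $U\le3u_L$ at all nine nodes, for all such $L$. By (9),
$$\mathsf P(\mathcal E^c)\le9\sum_{h\ge1}e^{-3(x+h)}\le e^{-x}.$$
On $\mathcal M\cap\mathcal E$, the eight null nodes have $W\le\lambda u_L$ by (10). By (11) and (13),
$$W(I_L^*)\ge\{C/(4A)-4\}\lambda u_L>\lambda u_L.$$

Say that a node $I$ is *on track* if $\theta_j\in\bar I$. The accepted node is on track. Suppose the current node is on track and has length $2L$, where $L\ge2\rho$. Then $I_L^*$ is among the six competitors, and all of them lie within five positions of it. On $\mathcal M\cap\mathcal E$ the winner lies within one position of $I_L^*$, so it is on track too.

Hence the descent visits a node $I$ that is on track and has $|I|\le2\rho$. The remaining steps stay within distance $|I|+|I|/2+\dots<2|I|$ of $I$. Therefore $|\hat\theta_j-\theta_j|\le4|I|\le8\rho$. ∎

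### 6.2 Proof of Proposition 3.1

Call a set $\mathcal S$ of nodes *admissible* if their lengths are all distinct or all equal. For $|I|\le|J|$, the inner product of $|I|^{-1/2}\mathbb 1_{\bar I}$ and $|J|^{-1/2}\mathbb 1_{\bar J}$ is at most $3(|I|/|J|)^{1/2}$. It vanishes when $\bar I$ and $\bar J$ are disjoint. For admissible $\mathcal S$ the Gram matrix has row sums at most 18, so
$$\Big\|\sum_{I\in\mathcal S}a_I|I|^{-1/2}\mathbb 1_{\bar I}\Big\|^2\le18\|a\|^2.\tag{14}$$

In this subsection, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$, and in case (c) on $\beta$.

**Lemma 6.1.** Let $g$ satisfy (1).

(i) Let $\mathcal S$ be admissible. For $I\in\mathcal S$, let $w_I$ be a contrast supported on $\bar I$ with $\|w_I\|_\infty\le1/|I|$. Then $V(\sum_Ia_Iw_I)\le C\sum_Ia_I^2g_{|I|}/|I|$.

(ii) If $w$ is supported on blocks of length $G$ and sums to zero on each, then $V(w)\le11Kg_G\|w\|^2$.

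*Proof.* Let $Sw$ be the sequence of partial sums of a contrast $w$. Then $|\hat w(\omega)|\le\omega|\widehat{Sw}(\omega)|$.

For (i), put $w=\sum_Ia_Iw_I$ and consider the inequality
$$\frac1\pi\int_0^\pi|\hat w(\omega)|^2\varphi(\pi^2/\omega^2)\,d\omega\le C\sum_Ia_I^2\frac{\varphi(|I|^2)}{|I|}.\tag{15}$$
We have $|w_I|\le|I|^{-1}\mathbb 1_{\bar I}$ and $|Sw_I|\le3\cdot\mathbb 1_{\bar I}$. Parseval's identity and (14) therefore give (15) for $\varphi(t)=1$ and for $\varphi(t)=t$.

Next let $\varphi(t)=\min(s,t)$ with $s>0$. Split $w$ into the terms with $|I|^2\le s$ and the others. Bound $\varphi(t)$ by $t$ for the first part and by $s$ for the second. This proves (15) with twice the constant.

Every nonnegative, nondecreasing, concave function on $(0,\infty)$ has the form $b_0+b_1t+\int\min(s,t)\,\mu(ds)$ with $b_0,b_1,\mu\ge0$. So (15) holds for all such functions. Apply it to
$$\varphi(t)=\inf_{0<\omega\le\pi}g(\omega)(1+t\omega^2/\pi^2).$$
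By (1), $g(\omega)/K\le\varphi(\pi^2/\omega^2)\le2g(\omega)$, which proves (i).

For (ii), combine $g(\omega)\le Kg_G\{1+\pi^2/(G\omega)^2\}$ with $\|Sw\|\le G\|w\|$. ∎

We use Gaussian concentration in the following form. If $Z\sim N(0,\Sigma)$ and a Lipschitz function $F$ satisfies $\nabla F^\top\Sigma\nabla F\le s^2$ almost everywhere, then $\mathsf Ee^{F(Z)-\mathsf EF(Z)}\le e^{s^2/2}$.

We also use two properties of $M$ on $\mathbb R^G$. It is $(2/G)$-Lipschitz for the $\ell_1$ norm. It is unchanged by clipping the entries to an interval, provided that at most $G/4$ of them lie outside that interval.

**Case (a).** We prove (4) for every admissible $\mathcal S$.

*Step 1: clipped statistics.* For a block $B$ of length $G$, let $\bar Z_B$ be the mean of $Z$ over $B$, and put $z_B=(Z_t-\bar Z_B)_{t\in B}$. Let $T_G=42\sqrt{KGv_G}$, or $T_G=\infty$ in the Gaussian case. Writing $[\cdot]_T$ for clipping to $[-T,T]$, define
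$$\tilde M(B)=\bar Z_B+M([z_B+\eta_B]_{T_G}),\qquad\tilde N(I)=\tilde M(I^+)-\tilde M(I^-).$$
The law of $(z_B,\eta_B)$ depends only on $G$, so $\mathsf E\tilde N(I)=0$.

Put $\Phi=\sum_{I\in\mathcal S}a_I\tilde N(I)/\sqrt{v_{|I|}}$. Outside the Gaussian case, changing $\eta_t$ changes $\Phi$ by at most $C\sum_I|a_I||I|^{-1/2}\mathbb 1_{\bar I}(t)$. By (2) and (14),
$$\mathsf E\big[e^{\Phi-\mathsf E(\Phi\mid Z)}\,\big|\,Z\big]\le e^{C\|a\|^2}.$$
In the Gaussian case this is trivial.

As a function of $Z$, $\mathsf E(\tilde N(I)\mid Z)$ depends only on the coordinates in $\bar I$. It is invariant under adding a constant, and it is $(5/|I|)$-Lipschitz in each coordinate. One fifth of its gradient thus satisfies the conditions of Lemma 6.1(i). Gaussian concentration now gives
$$\mathsf E\exp\Big\{\sum_{I\in\mathcal S}a_I\tilde N(I)/\sqrt{v_{|I|}}\Big\}\le e^{C\|a\|^2}\qquad\text{for all }a.\tag{16}$$
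Integrating (16) over independent $N(0,1/(4C))$ variables $a_I$ yields
$$\mathsf E\exp\Big\{c\sum_{I\in\mathcal S}\tilde N(I)^2/v_{|I|}\Big\}\le2^{|\mathcal S|/2}.\tag{17}$$
In the Gaussian case $\tilde N=N$, and the proof is complete.

*Step 2: the effect of clipping.* Call $B$ *bad* if more than $G/4$ entries of $z_B+\eta_B$ exceed $T_G$ in modulus. Suppose that $k$ given blocks of length $G$ are all bad. Since $T_G\ge2\sigma$, one of the following occurs among their $kG$ time points.

- More than $kG/8$ of them have $|\eta_t|>\sigma$. The expected number is at most $kG/16$, so by (2) this has probability at most $e^{-kG/(1024K)}$.
- More than $kG/8$ of them have $|z_t|>T_G/2$. Then $\sum_B\|z_B\|^2>kGT_G^2/32\ge5kG\cdot11Kg_G$. By Lemma 6.1(ii), the joint covariance matrix of the $z_B$ has norm at most $11Kg_G$. The probability is therefore at most $\mathsf P(\chi^2_{kG}>5kG)\le e^{-kG}$.

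It follows that, for every $\mathcal S'\subset\mathcal S$,
$$\mathsf P(I^+\text{ is bad for all }I\in\mathcal S')\le2\exp\Big(-c\sum_{I\in\mathcal S'}\kappa_{|I|}\Big).\tag{18}$$
For equal lengths this is the bound just proved. For distinct lengths, use only the longest block, which accounts for at least half of the sum.

Expanding the product $\prod_I(1+e^{c\kappa_{|I|}}\mathbb 1\{I^+\text{ bad}\})$ and using (18), we get
$$\mathsf E\exp\Big(c\sum_{I\in\mathcal S}\kappa_{|I|}\mathbb 1\{I^+\text{ bad}\}\Big)\le2^{|\mathcal S|+1}.\tag{19}$$
The same holds for $I^-$. Finally,
$$Y(I)\le\tilde N(I)^2/v_{|I|}+\kappa_{|I|}\mathbb 1\{I^+\text{ bad}\}+\kappa_{|I|}\mathbb 1\{I^-\text{ bad}\}.$$
Hölder's and Jensen's inequalities turn (17) and (19) into (4).

**Case (b).** Here $N(I)=\langle w_I,\varepsilon\rangle$ with $w_I$ as in Lemma 6.1(i). So (16), and hence (17), holds with $\tilde N=N$.

**Case (c).** Put $\tilde M(B)=M(\psi([Z_B]_4))$. Its partial derivatives are bounded by $2K/|B|$, and $\mathsf E\tilde N(I)=0$ by stationarity.

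Let $\Sigma$ be the covariance matrix of $Z$. For every $s$ and every node $J$, we have $\sum_{t\in\bar J}|\Sigma_{st}|\le C|J|^\beta$. For $|I|\le|J|$, the gradients $w_I,w_J$ of $\tilde N(I),\tilde N(J)$ therefore satisfy
$$|w_I^\top\Sigma w_J|\le C|J|^{\beta-1}=C\sqrt{v_{|I|}v_{|J|}}\,(|I|/|J|)^{(1-\beta)/2}.$$
The last factor is summable along a path. Gaussian concentration gives (16) and (17).

Call $B$ bad if more than a quarter of its $Z_t$ exceed 4 in modulus. Then $\|Z_B\|>2\sqrt G\ge\mathsf E\|Z_B\|+\sqrt G$. The covariance matrix of $Z_B$ has norm at most $CG^\beta$, so this has probability at most $e^{-c\kappa_G}$. The caps grow geometrically, so the longest block again gives (18). The rest is as in case (a). ∎

### 6.3 Proof of Proposition 4.1

We bound each of the two failure probabilities at scale $G$ by $(\alpha/2)e^{-m_G}$. This suffices, since $\sum_{G\le n}e^{-m_G}\le\sum_{G\le n}G/(en)<1$.

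**Lower bound.** By (1), $g$ is either identically zero or positive. In the first case $\hat v_G\ge v_G$, so assume $g>0$.

Let $\phi_k$ vanish outside the $k$th window and on its first quarter. Let it rise linearly to one on the second quarter, equal one on the third, and fall linearly to zero on the fourth. For $u=\sum_ka_k\phi_k$ we have $\|u\|^2\le3G\|a\|^2$, and the first differences of $u$ have squared norm $2\|a\|^2/G$. By (1),
$$1/g(\omega)\le Kg_G^{-1}\{1+G^2|1-e^{i\omega}|^2/4\}.$$
For a contrast $w$, the Cauchy–Schwarz inequality now gives
$$\langle w,u\rangle^2\le V(w)\cdot\frac1\pi\int_0^\pi\frac{|\hat u|^2}g\,d\omega\le V(w)\,\frac{\|a\|^2}{b^2},\qquad b^2=\frac{g_G}{4KG}.$$
Maximising over $a$ shows that $b^2\sum_k\langle w,\phi_k\rangle^2\le V(w)$.

Consequently the contrasts of $Z$ have the same joint law as those of $Z'+b\sum_k\xi_k\phi_k$. Here $Z'$ is Gaussian, and the $\xi_k$ are standard normal and independent of each other and of $(Z',\eta)$. Translation equivariance gives $D(I_k)=D_k'+b\xi_k$, where $D'_k$ depends only on $(f,Z',\eta)$.

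Conditionally on $(Z',\eta)$, the events $\{|D(I_k)|\le\epsilon b\}$ are independent and have probability at most $\epsilon$. A given run thus has median at most $\epsilon^2b^2$ with probability at most $2^{m_G}\epsilon^{m_G/2}$. There are at most $e^{m_G}$ runs. For $\sqrt\epsilon=\alpha/(4e^2)$, the total probability is at most $(\alpha/2)e^{-m_G}$. Outside this event, $\hat v_G\ge\sigma^2/G+\epsilon^2b^2\ge\epsilon^2v_G/(4K)$.

**Upper bound.** Let $J$ attain $\Delta_n$, let $G\le\Delta_n/256$, and put $y=|J|/G$. Then $y\ge256\{q(J)+\log(en/|J|)\}$, and
$$m_G\le1+\log(en/|J|)+\log y\le y/16.$$
The interval $J$ contains at least $y/4-2$ windows, and hence at least $y/(8m_G)$ disjoint runs. Since $q(J)\le y/256$, in one of these runs at most $m_G/4$ windows straddle a change point. This run is deterministic.

Suppose that its median exceeds $A'v_G$, where $A'\le\kappa_G$. Then at least $m_G/4$ of its null nodes have $Y(I_k)\ge A'$. Let $A_0$ be the constant of Proposition 3.1(a). By (4) for nodes of equal length, this event has probability at most $\exp\{m_G-A'm_G/(4A_0)\}$. That is at most $(\alpha/2)e^{-m_G}$ for a suitable $A'=A'(K,\alpha)$. Otherwise $\hat v_G\le(A'+1)v_G$. ∎

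### 6.4 Proofs of Theorem 4.2 and Corollary 4.3

Choose $A$ large enough for Propositions 3.1(a) and 4.1. Then $\mathsf P(\mathcal M)\ge1-2\alpha$. On $\mathcal M$, Theorem 3.2(a)–(b) gives $\hat q_n=q_n$. The descent from the $j$th accepted node ends within $4L_j/256\le\delta_j/64$ of $\theta_j$, so the outputs are correctly ordered. Theorem 4.2 follows by summing Theorem 3.2(c) over $j$ with $x=\log(eq_n/\alpha)$.

For the corollary, fix $\alpha$ and let $L_j$ be the largest scale not exceeding $\delta_j^*$. Take $r=L$ in case (a), and $r=1$ in cases (b) and (c). Up to constants, $\Psi_d(L,x)$ is then at least
$$\frac{d^2L^{1-\beta}}x,\qquad\frac{d^2\log(2L)}{x+\log L},\qquad\frac{d^2}{x+\log L},$$
respectively. Since $\nu_n/\lambda\to\infty$, condition (5) holds for large $n$.

In case (a), (6) gives $d_j^2\rho_j(x)^{1-\beta}\lesssim\lambda x$. In case (b), $d_j^2\ge\nu_n$, so $\log\rho_j(x)\lesssim\lambda x/d_j^2$. In case (c), $x+\log L\lesssim\log n$, so $\rho_j(x)=1$. For the errors of Proposition 3.1(c), apply Theorem 3.2 with $\Delta=n$. As $\alpha$ is arbitrary, the corollary follows. ∎

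### 6.5 Proofs of Propositions 2.1 and 2.2

**Step 1: a more informative experiment.** Give $f_0$ the uniform prior on $[-s,s]$ and let $s\to\infty$. The joint law of $X_1$ and the differences of $X$ approaches, in total variation, the product of this uniform law and the law of the differences. It therefore suffices to consider randomised procedures based on the differences.

Let $u$ be the signal minus a known reference signal, extended by zero outside $(0,n]$. After whitening, the differences take the form $\Lambda_0u+\xi_0$ with standard Gaussian $\xi_0$. Here
$$\|\Lambda_0u\|^2=\sup_{w\text{ contrast}}\frac{\langle w,u\rangle^2}{V(w)}\le\frac1\pi\int_0^\pi\frac{|\hat u|^2}g\,d\omega.$$

For $t\in\mathbb Z$, put $(H_Gu)_t=G^{-1}(\sum_{t<s\le t+G}u_s-\sum_{t-G<s\le t}u_s)$, and define
$$\Lambda u=\sqrt{3K}\,\Big(g_L^{-1/2}u,\ \big(g_G^{-1/2}H_Gu\big)_{G\le L}\Big).$$
The filter $H_G$ has gain $2\sin^2(G\omega/2)/\{G\sin(\omega/2)\}$. For $\pi/(2G)<\omega\le\pi/G$, this gain is at least $2/\pi$, and $1/g(\omega)\le K/g_G$. For $\omega\le\pi/L$, we have $1/g(\omega)\le K/g_L$. Hence $\|\Lambda_0u\|\le\|\Lambda u\|$ for all $u$.

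It follows that $\Lambda_0=T\Lambda$ for a contraction $T$. Suppose we observe $\Lambda u+\xi$ with standard Gaussian $\xi$. Applying $T$ and adding independent Gaussian noise with covariance $\mathrm{Id}-TT^\top$ reproduces the original experiment. So it suffices to prove both bounds for the observation $\Lambda u+\xi$.

**Step 2: one cell.** Consider the cell $(0,8L]$, and put $B_0=(L,2L]$ and $B_1=(5L,6L]$. For $a\in B_0\cup B_1$, let
$$u_a(t)=d\,(\mathbb 1\{t>a\}-\mathbb 1\{t>4L\}).$$
The filter $H_G$ maps a unit step at $a$ to the tent $\tau_{G,a}(t)=(1-|t-a|/G)_+$. Up to a known vector that does not depend on $a$, $\Lambda u_a$ therefore equals
$$\mu_a=\sqrt{3K}\,\Big(g_L^{-1/2}u_a,\ \big(d\,g_G^{-1/2}\tau_{G,a}\big)_{G\le L}\Big).$$
The vector $\mu_a$ is supported on times in $(0,4L]$ if $a\in B_0$, and on times in $(4L,8L]$ if $a\in B_1$.

Let $a,a'$ be independent and uniform on the same set $B_i$. Let $r\le L$ be the least scale exceeding $|a-a'|/2$. Tents of scale $G<r$ at $a$ and $a'$ do not overlap. Also $\|\tau_{G,a}\|^2\le G$ and $\|u_a\|^2\le3Ld^2$. If $\Psi_d(L,x)\le c_0$, then with $\epsilon=3Kc_0=10^{-3}$,
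$$\langle\mu_a,\mu_{a'}\rangle\le3K\{3\iota_L(d)+\mathcal I_d(r,L)\}\le\epsilon\{4x+\log(L/r)\}.$$
Since $\mathsf P(r=G)\le4G/L$, we have $\mathsf E(L/r)^{1/2}\le14$. Jensen's inequality gives $\mathsf E(L/r)^\epsilon\le14^{2\epsilon}\le e^{6\epsilon}$.

Let $\mathcal L_i$ be the likelihood ratio of the uniform mixture of $N(\mu_a,\mathrm{Id})$, $a\in B_i$, with respect to $N(0,\mathrm{Id})$. Under the latter law, $\mathcal L_0$ and $\mathcal L_1$ are independent with mean one, and
$$\mathsf E\mathcal L_i^2=\mathsf Ee^{\langle\mu_a,\mu_{a'}\rangle}\le e^{10\epsilon x}=e^{x/100}.\tag{20}$$

**Step 3: detection.** Let $x=\log(en/L)$. The sample contains $Q=\lfloor n/(8L)\rfloor\ge e^x/(16e)$ disjoint cells. Choose one uniformly. In that cell, choose $a\in B_0$ and $b\in B_1$ uniformly and independently. The signal $d\,\mathbb 1_{(a,b]}=u_a-u_b$ belongs to the alternative, and $\Lambda$ maps it to $\mu_a-\mu_b$.

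Vectors from different cells are orthogonal. By (20), the chi-squared divergence of this mixture from the null is at most
$$\frac{e^{x/50}-1}Q\le\frac{e^x-1}{50Q}\le\frac{16e}{50}<1.$$
The total variation distance is thus below $1/2$, which proves Proposition 2.1.

**Step 4: localisation.** In each of the $q$ cells, place the change point uniformly on $B_0\cup B_1$, independently across cells. Take the reference signal to have its changes at the cell midpoints. The cells then give independent experiments, and the sign of a jump does not affect (20).

By the Paley–Zygmund inequality, $\mathsf P(\mathcal L_i\ge1/2)\ge e^{-x/100}/4$. The Bayes error for deciding between $B_0$ and $B_1$ in one cell is therefore
$$\tfrac12\,\mathsf E\min(\mathcal L_0,\mathcal L_1)\ge e^{-x/50}/64\ge e^{-x/2}/64.$$
An estimate within distance $L$ of the change point identifies the correct set. Under the prior, all $q$ estimates achieve this with probability at most $(1-e^{-x/2}/64)^q\le\exp(-qe^{-x/2}/64)$. This proves Proposition 2.2. ∎
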